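# Optimal Obstacle Reshaping for Planar Navigation with Unique Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feedback laws that steer a robot around its closest obstacle point need this point to be unique. We determine how much clearance must be given up, in the worst case, to enforce uniqueness by virtually enlarging arbitrary planar obstacles. A reshaping operator is constructed that maps every closed subset of the plane to a superset onto which the projection is unique at all distances below a prescribed $\alpha$. Every position of clearance $\sqrt2\,\alpha$ keeps clearance $\alpha$, and two such positions remain connected with clearance $\alpha$ whenever they were connected with clearance $\sqrt5\,\alpha/2$. Both constants are optimal over all reshapings. In known bounded environments, these two margins replace the geometric assumption required by the hybrid controller of Sawant, Polushin and Tayebi. We also deduce that every planar thick path contains a non-self-overlapping one with the same terminals and $1/\sqrt2$ times its width, which is the best possible factor. Finally, for polygonal environments with $N$ corners, we give a procedure that attains both constants with at most $4N$ virtual walls.

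## I. Introduction

Many navigation laws are built on the vector joining the robot to its closest obstacle point, and they restrict the environment so that this vector is well defined. In [2], the obstacles are convex and well separated. In [3], they are smooth and well separated. In [4], uniqueness of the closest point is assumed directly, using the notion of positive reach [5].

An alternative is to modify the obstacles. In [6], intersecting obstacles are enlarged into disjoint star-shaped sets, and in [7], a planar set is modified so that its boundary has bounded curvature. Neither property gives unique projections up to a prescribed distance. In [1], Sawant, Polushin and Tayebi applied the morphological closing by a disk of radius $\alpha$ and designed a hybrid controller for the resulting non-convex obstacles. A set that equals its closing need not have reach $\alpha$ [9], so their guarantees require an additional geometric assumption. One of their simulations succeeds without it, but their theorem does not cover that case.

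The closest geometric result is due to Colesanti and Manselli [8, Theorems 4.4 and 4.6]. They showed that a set has a smallest superset of reach at least $\alpha$ exactly when its $\alpha$-eroded complement has reach at least $\alpha$, and that this superset is then the closing. This condition is equivalent to the assumption of [1]. When it fails, one must choose which free space to sacrifice, and [8] does not estimate the loss.

A related question arises in wire routing. In [10], Kostitsyna and Polishchuk proved that deciding the existence of a non-self-overlapping thick path among polygonal obstacles is NP-hard. They observed that halving the width suffices to remove self-overlap, and asked whether the factor $1/2$ is best possible.

In this paper, we ask for the exact price of unique projections in an arbitrary planar environment. To our knowledge, this question has not been posed before. Our contributions are the following.

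1) *Arbitrary obstacles:* we construct a reshaping that gives reach $\alpha$ for every closed planar set. It preserves all positions of clearance $\sqrt2\,\alpha$ and all passages of width $\sqrt5\,\alpha$ between them.

2) *Optimal constants:* no reshaping achieves a smaller value of either constant. For wires routed freely inside a given thick path, the best factor in the question of [10] is $1/\sqrt2$.

3) *Navigation under clearance margins only:* in a known bounded environment, the controller of [1] becomes applicable as soon as the two margins hold strictly at the robot's safety radius.

4) *Finite construction:* for polygonal environments with $N$ corners, $4N$ virtual walls suffice.

Three ingredients have precedents. Perpendiculars dropped onto nearby edges are used to refine local clearance triangulations [11]. The role of $\sqrt2$ for crossing segments is familiar from routing with unstable transmission ranges [12]. Detecting connectedness through a continuous argument is Eilenberg's method [13].

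Section II collects preliminaries, and Section III states the problem. The operator is constructed in Section IV and shown to be optimal in Section V. Section VI applies it to hybrid feedback navigation, Section VII gives the finite procedure, and Section VIII concludes. The proofs are in the Appendix.

## II. Notations and Preliminaries

### A. Notations

The closed and open disks of radius $t$ about $p$ are $\mathcal B_t(p)$ and $\mathcal B_t^\circ(p)$. The segment joining $p$ and $q$ is $[p,q]$, and $\oplus$ is the Minkowski sum. For $\mathcal A\subset\mathbb R^2$ and $t>0$, the set of points of *clearance* at least $t$ is
$$\mathcal E_t(\mathcal A)=\{x\in\mathbb R^2 \mid d(x,\mathcal A)\ge t\}.$$
The closing of $\mathcal A$ is $\mathbf M(\mathcal A,\alpha)=\mathcal E_\alpha(\mathcal E_\alpha(\mathcal A))$. It contains $\mathcal A$, increases with $\mathcal A$, and satisfies $\mathcal E_\alpha(\mathbf M(\mathcal A,\alpha))=\mathcal E_\alpha(\mathcal A)$.

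A closed set is *polygonal* if its complement is bounded and its boundary consists of finitely many isolated points and finitely many segments, called *edges*, that meet only at their ends. These ends and isolated points are its *corners*.

### B. Sets with positive reach

A closed set $\mathcal A$ satisfies $\mathbf{reach}(\mathcal A)\ge\alpha$ if every $x$ with $d(x,\mathcal A)<\alpha$ has a unique closest point $\Pi(x,\mathcal A)$ in $\mathcal A$. We use three known facts.

**Fact 1** [5, Theorem 4.8]. If $\mathbf{reach}(\mathcal A)\ge\alpha$, then $\Pi(\cdot,\mathcal A)$ is continuous where $d(\cdot,\mathcal A)<\alpha$, and $x-\Pi(x,\mathcal A)$ lies in the normal cone to $\mathcal A$ at $\Pi(x,\mathcal A)$. For every unit vector $n$ in the normal cone at $p\in\mathcal A$, one has $d(p+tn,\mathcal A)=t$ for $0\le t\le\alpha$.

**Fact 2** [8, Lemma 4.3]. If $\mathbf{reach}(\mathcal A)\ge\alpha$, then $\mathbf{reach}(\mathcal E_\alpha(\mathcal A))\ge\alpha$ and $\mathbf M(\mathcal A,\alpha)=\mathcal A$.

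**Fact 3** [14, Theorem 1]. A closed set $\mathcal A$ has reach at least $\alpha$ if and only if any $p,q\in\mathcal A$ with $\|p-q\|<2\alpha$ are joined in $\mathcal A$ by a path of length at most $2\alpha\arcsin(\|p-q\|/2\alpha)$.

By Fact 3, distinct components of such a set are at least $2\alpha$ apart. Each component has reach at least $\alpha$, and any two of its points are joined by a shortest path.

### C. Branches of the argument

Identify $\mathbb R^2$ with $\mathbb C$. For distinct points $a,b$, let $\zeta(z)=(z-a)/(z-b)$. If $[p,q]$ avoids $a$ and $b$, let $\Delta(p,q)$ be the variation of $\arg\zeta$ along it. The function $\Delta$ is continuous, and $\Delta(p,z)=\Delta(p,q)+\Delta(q,z)$ whenever the filled triangle $pqz$ avoids $a$ and $b$.

If $\Gamma$ is a path from $a$ to $b$, every closed curve avoiding $\Gamma$ winds equally about $a$ and $b$. Hence $\arg\zeta$ has a continuous branch on $\mathbb R^2\setminus\Gamma$.

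## III. Problem Formulation

A robot with dynamics $\dot x=u$ must reach the origin while keeping its center at distance at least $r_a>0$ from a closed set $\mathcal O$. In [1], this set consists of the complement of the interior of a compact workspace and finitely many disjoint compact obstacles. A parameter $\alpha>r_a$ is chosen subject to the following conditions.

**Assumption 1.** The interior of $\mathcal E_{r_a}(\mathcal O)$ is pathwise connected and contains the origin. For every $t\in(r_a,\alpha]$, the set $\mathcal E_t(\mathcal O)$ is pathwise connected and at distance less than $t-r_a$ from the origin.

**Assumption 2.** $\mathbf{reach}(\mathcal E_\alpha(\mathcal O))\ge\alpha$.

The first combines Assumption 1 of [1] with the rule for choosing $\alpha$ in [1, Lemma 5]. The second is stated in [1] through normal cones, and the two forms are equivalent by Fact 1 and the proof of [1, Lemma 3].

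**Proposition 1** [1, Theorem 1]. Under Assumptions 1 and 2, the hybrid controller of [1], tuned according to [1, Lemma 7], renders $\mathcal E_{r_a}(\mathbf M(\mathcal O,\alpha))$ forward invariant and the origin stable. Every solution starting in this set in the *move-to-target* mode converges to the origin with finitely many jumps.

Assumption 2 can fail in very simple environments, as Remark 1 will show. Given any closed $\mathcal O\subset\mathbb R^2$, we therefore seek a closed set $\mathcal M\supset\mathcal O$ of reach at least $\alpha$ such that:

1) every position of clearance at least $c_1\alpha$ from $\mathcal O$ belongs to $\mathcal E_\alpha(\mathcal M)$;

2) two such positions are connected in $\mathcal E_\alpha(\mathcal M)$ whenever they are joined by a path of clearance at least $c_2\alpha$ from $\mathcal O$.

The problem is to find the smallest constants $c_1$ and $c_2$ that work for every $\mathcal O$.

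## IV. Obstacle Reshaping

### A. A four-point test

A *chord* of a set is a segment of length less than $2\alpha$, possibly zero, whose ends belong to the set. We call $\mathcal G$ *crossing-free* if no chord of $\mathcal G$ meets a chord of $\mathcal E_\alpha(\mathcal G)$.

Every point of a chord is at distance less than $\alpha$ from one of its ends. Thus, chords of $\mathcal G$ avoid $\mathcal E_\alpha(\mathcal G)$, and chords of $\mathcal E_\alpha(\mathcal G)$ avoid $\mathcal G$. Two chords of different kinds can therefore meet only transversally, at a point interior to both.

**Lemma 1.** A set $\mathcal G\subset\mathbb R^2$, not necessarily closed, is crossing-free if and only if $\mathbf{reach}(\mathcal E_\alpha(\mathcal G))\ge\alpha$.

*Proof:* Given in Appendix A.

**Remark 1.** Consider two point obstacles less than $2r_a$ apart in a large empty room. The two points at distance $\alpha$ from both obstacles are less than $2\alpha$ apart, and their chord crosses that of the obstacles. Assumption 2 thus fails for every $\alpha>r_a$ up to the scale of the room.

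### B. Virtual walls

A crossing can be removed by adding the offending chord to the obstacles. The new segment may, however, create crossings with other obstacle points, and repeated repairs could consume the free space. The following construction controls this process by making all later repairs at right angles.

A *wall of generation zero* is a single point of $\mathcal O$, which is also its *anchor*. Let $w^-$ be a wall of generation $k-1$, and let
$$s\in\mathcal O,\qquad m\in w^-,\qquad \|s-m\|<2\alpha,\qquad s-m\perp w^-.$$
Then $w=[s,m]$ is a *wall of generation $k$*, with *anchor* $s$, *foot* $m$ and *parent* $w^-$. The orthogonality condition is void if $w^-$ is a point, so the walls of generation one are the chords of $\mathcal O$. A wall is always considered together with its anchor and parent.

Let $\mathcal G$ be the union of the walls of all generations. The reshaping operator and the resulting free space are
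$$\mathbf R(\mathcal O,\alpha)=\mathbf M(\mathcal G,\alpha),\qquad \mathcal V=\mathcal E_\alpha(\mathcal G)=\mathcal E_\alpha(\mathbf R(\mathcal O,\alpha)).\tag{1}$$

A *frame* is a pair of orthogonal directions. It is *adapted* to a wall if the wall is parallel to one of them or is a point. A frame adapted to a wall of positive length is also adapted to its parent.

**Lemma 2.** Let $p$ lie on a wall, and let $\mathcal Q(p)$ be the open square of side $2\alpha$ centered at $p$ and aligned with a frame adapted to that wall. Then $\mathcal Q(p)\cap\mathcal E_{\sqrt2\alpha}(\mathcal O)=\emptyset$.

*Proof:* Given in Appendix B.

The loss of clearance therefore does not accumulate over the generations.

### C. Paths and walls

Let $a,b\in\mathcal V$ be distinct, let $\Gamma$ be a path from $a$ to $b$ avoiding $\mathcal O$, and let $\varphi$ be a continuous branch of $\arg\zeta$ on $\mathbb R^2\setminus\Gamma$. For a wall $w$ with anchor $s$, set
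$$\varphi_w(p)=\varphi(s)+\Delta(s,p),\qquad p\in w.$$
For walls $w,w'$ at distance less than $2\alpha$, choose $p\in w$ and $p'\in w'$ with $\|p-p'\|<2\alpha$, and set
$$\delta(w,w')=\varphi_{w'}(p')-\varphi_w(p)-\Delta(p,p').\tag{2}$$
All segments involved are chords of $\mathcal G$, so they avoid $a$ and $b$. The right-hand side of (2) lies in $2\pi\mathbb Z$ and is continuous on the convex set of eligible pairs $(p,p')$. It is therefore independent of the pair.

Informally, $\delta/2\pi$ counts the signed crossings of $\Gamma$ with the broken line from one anchor through $p$ and $p'$ to the other. We call $\Gamma$ *admissible* if every wall $w$ of positive generation satisfies
$$\varphi_w(m)=\varphi_{w^-}(m),\quad\text{or equivalently}\quad\delta(\{s\},w^-)=0.\tag{3}$$

**Lemma 3.** If $\Gamma$ is admissible, then $\delta(w,w')=0$ for all walls $w,w'$ at distance less than $2\alpha$.

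*Proof:* Given in Appendix C.

**Lemma 4.** If $a,b\in\mathcal E_{\sqrt2\alpha}(\mathcal O)$ and $\Gamma\subset\mathcal E_{\sqrt5\alpha/2}(\mathcal O)$, then $\Gamma$ is admissible.

*Proof:* Given in Appendix D.

The lengths $\sqrt2\,\alpha$ and $\sqrt5\,\alpha$ arise in these proofs as the half-diagonals of a $2\alpha\times2\alpha$ square and a $4\alpha\times2\alpha$ rectangle. The four lemmas yield the main result.

**Theorem 1.** For every closed $\mathcal O\subset\mathbb R^2$ and every $\alpha>0$, the sets in (1) have the following properties:

i) $\mathbf R(\mathcal O,\alpha)$ contains $\mathcal O$, and both $\mathbf R(\mathcal O,\alpha)$ and $\mathcal V$ have reach at least $\alpha$.

ii) $\mathcal E_{\sqrt2\alpha}(\mathcal O)\subset\mathcal V$.

iii) If $a,b\in\mathcal E_{\sqrt2\alpha}(\mathcal O)$ are joined by a path $\Gamma\subset\mathcal E_{\sqrt5\alpha/2}(\mathcal O)$, then they are joined by a path in $\mathcal V$. This path can be chosen so that an open disk of radius $\alpha$ moving along it stays in
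$$\mathcal T=\big(\Gamma\oplus\mathcal B^\circ_{\sqrt5\alpha/2}(0)\big)\cup\mathcal B^\circ_{\sqrt2\alpha}(a)\cup\mathcal B^\circ_{\sqrt2\alpha}(b).$$

iv) The operator $\mathbf R(\cdot,\alpha)$ is increasing and commutes with isometries.

*Proof:* Given in Appendix E.

A disk of radius $\alpha$ needs passages of width $2\alpha$ in any case. By Theorem 1, about $11.8\%$ more width suffices, and a single reshaping serves all pairs $a,b$ at once.

## V. Optimality Analysis

The next theorem applies to every superset of reach $\alpha$, including one tailored to the two given positions.

**Theorem 2.** Let $\alpha>0$.

i) For every $c\in(0,\sqrt2)$, there are a polygonal set $\mathcal O$ and points $a,b$, joined by a path in $\mathcal E_{c\alpha}(\mathcal O)$, such that no closed $\mathcal M\supset\mathcal O$ of reach at least $\alpha$ has both $a$ and $b$ in $\mathcal E_\alpha(\mathcal M)$.

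ii) For every $c\in(0,\sqrt5/2)$ and $L>0$, there are a polygonal set $\mathcal O$ and points $a,b\in\mathcal E_L(\mathcal O)$, joined by a path in $\mathcal E_{c\alpha}(\mathcal O)$, such that no closed $\mathcal M\supset\mathcal O$ of reach at least $\alpha$ admits a path from $a$ to $b$ in $\mathcal E_\alpha(\mathcal M)$.

*Proof:* Given in Appendix F.

The problem of Section III therefore has the answer
$$c_1=\sqrt2,\qquad c_2=\sqrt5/2.$$
The obstructions persist when $\mathcal O$ is enlarged, so the obstacles in the examples may be given a small positive thickness.

The closing is extensive, increasing and idempotent [1, Remark 1]. The operator $\mathbf R$ keeps the first two properties, and the loss of the third is unavoidable.

**Proposition 2.** Let $\alpha,C>0$. No extensive, increasing and idempotent operator $\Phi$ on the closed subsets of $\mathbb R^2$ commutes with translations and satisfies $\mathbf{reach}(\Phi(\mathcal O))\ge\alpha$ and $\Phi(\mathcal O)\subset\mathcal O\oplus\mathcal B_C(0)$ for all $\mathcal O$.

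*Proof:* Given in Appendix G.

Following [10], a *thick path* of radius $\rho$ is a set $\Gamma\oplus\mathcal B^\circ_\rho(0)$, where $\Gamma$ is a planar path. Its *terminals* are the ends of $\Gamma$, and it is a *wire* if it is simply connected.

**Corollary 1.** Every thick path of radius $1$ contains a wire of radius $1/\sqrt2$ with the same terminals. Its union with the open disks of radius $\sqrt{8/5}$ about the terminals contains such a wire of radius $2/\sqrt5$. Neither wire radius can be increased, the second not even if the terminal disks are made arbitrarily large.

*Proof:* Given in Appendix H.

## VI. Hybrid Control for Obstacle Avoidance

We now supply the controller of [1] with a virtual environment that meets its hypotheses.

**Theorem 3.** Let $\mathcal O\subset\mathbb R^2$ be closed with bounded complement. Let $\mathcal X$ be a compact set containing the origin, on which $d(\cdot,\mathcal O)>\sqrt2\,r_a$. Suppose that each point of $\mathcal X$ is joined to the origin by a path on which $d(\cdot,\mathcal O)>\sqrt5\,r_a/2$. Then there are $\alpha>r_a$ and a set $\tilde{\mathcal O}\supset\mathcal O$, of the form described in Section III, such that:

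i) $\tilde{\mathcal O}$ satisfies Assumptions 1 and 2, $\mathbf M(\tilde{\mathcal O},\alpha)=\tilde{\mathcal O}$, and $\mathcal X\subset\mathcal E_\alpha(\tilde{\mathcal O})$.

ii) Under the controller of Proposition 1 applied to $\tilde{\mathcal O}$, the origin is stable. Every solution starting in $\mathcal X$ in the *move-to-target* mode keeps distance at least $r_a$ from $\mathcal O$ and converges to the origin with finitely many jumps.

*Proof:* Given in Appendix I.

**Remark 2.** Neither margin can be lowered. If $\tilde{\mathcal O}\supset\mathcal O$ satisfies Assumption 2 for some $\alpha>r_a$, its closing has reach at least $r_a$ by Fact 2. Theorem 2, applied at scale $r_a$, then gives environments in which no choice of $\tilde{\mathcal O}$ and $\alpha$ leaves a route to the target.

## VII. Implementation Procedure

The operator $\mathbf R$ uses infinitely many walls. For a polygonal $\mathcal O$, a small subfamily is enough.

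Given a closed set $\mathcal H\supset\mathcal O$, a *neck* of $\mathcal H$ is a chord $[s,m]$ of $\mathcal H$ of positive length such that $s$ is a corner of $\mathcal O$, the chord meets $\mathcal H$ only at its ends, and $(s,m)$ locally minimizes the distance on $\mathcal H\times\mathcal H$.

> **Algorithm 1.** Reshaping of a polygonal environment.
> 1. **Set** $\mathcal H\leftarrow\mathcal O$.
> 2. **While** $\mathcal H$ has a neck $[s,m]$, **set** $\mathcal H\leftarrow\mathcal H\cup[s,m]$.
> 3. **Return** $\mathcal H$.

**Theorem 4.** If $\mathcal O$ is polygonal with $N$ corners, Algorithm 1 adds at most $4N$ segments and can be run in $O(N^3)$ arithmetic operations. Properties i)–iii) of Theorem 1 hold with $\mathbf M(\mathcal H,\alpha)$ and $\mathcal E_\alpha(\mathcal H)$ in place of $\mathbf R(\mathcal O,\alpha)$ and $\mathcal V$.

*Proof:* Given in Appendix J.

**Remark 3.** The proof shows that the loop may be stopped as soon as $\mathcal H$ is crossing-free. With this rule, no wall is added when Assumption 2 already holds, and one recovers the reshaping of [1].

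## VIII. Conclusion

We determined the worst-case cost of enforcing unique projections in the plane: a clearance factor of $\sqrt2$ for positions and $\sqrt5/2$ for passages between them. One operator attains both, and finitely many walls suffice for polygonal environments.

The construction uses a map, since a wall may depend on a long chain of ancestors. We have not shown that the same constants can be attained from local sensor data. That question and the optimal constants in three dimensions are natural next steps.

## Appendix

By scaling, we take $\alpha=1$, except in Appendices H and I.

### A. Proof of Lemma 1

Let $\mathcal V=\mathcal E_1(\mathcal G)$.

Suppose first that some $z$ has two closest points $x,y\in\mathcal V$, at distance $\sigma<1$. Choose coordinates with $x=(-c,0)$ and $y=(c,0)$, where $0<c\le\sigma$, and put $h=\sqrt{1-c^2}$. Then $z=(0,\pm\sqrt{\sigma^2-c^2})$, and
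$$\sigma-\sqrt{\sigma^2-c^2}=\frac{c^2}{\sigma+\sqrt{\sigma^2-c^2}}>\frac{c^2}{1+h}=1-h.$$
Hence the segment $I=\{0\}\times[h-1,1-h]$ lies in $\mathcal B_\sigma^\circ(z)$ and avoids $\mathcal V$.

Each $q=(0,\eta)\in I$ is therefore *covered* by some $g\in\mathcal G$, meaning that $\|g-q\|<1$. Such a $g$ is closer to $q$ than to $x$ and $y$, so it lies in the convex set
$$\mathcal C(q)=\{p\mid 2c|p_1|<c^2-\eta^2+2\eta p_2\}.$$
This set meets the horizontal axis only inside $[x,y]$, which avoids $\mathcal G$. In particular, $g_2\ne0$.

For $\eta=1-h$, the inequality reads $c|g_1|<(1-h)(h+g_2)$. If $g_2<0$, it gives $|g_2|<h$ and $|g_1|<c$. Then $g$ is at distance less than $\sqrt{c^2+h^2}=1$ from $x$ or $y$, which is impossible. The top of $I$ is thus covered from above the axis and, symmetrically, the bottom is covered from below.

The points covered from above and those covered from below form two non-empty open subsets of $I$ whose union is $I$. Some $q$ is therefore covered by a point $u$ above and a point $v$ below. Then $[u,v]$ is a chord of $\mathcal G$ contained in $\mathcal C(q)$, and it meets $[x,y]$.

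Conversely, suppose that $\mathbf{reach}(\mathcal V)\ge1$ and that a chord $[u,v]$ of $\mathcal G$ meets a chord $[x,y]$ of $\mathcal V$ at $p$. Use the same coordinates, so that $c<1$. For $q\in[x,y]$, we have $\|\Pi(q,\mathcal V)-q\|\le c-\|q\|$. The projection of $[x,y]$ is thus a path from $x$ to $y$ in $\mathcal V\cap\mathcal B_c(0)$.

This path meets the line through $u$ and $v$ at a point $e\notin[u,v]$, say beyond $u$. One of $x,y$ is at distance $c-\|p\|$ from $p$, so
$$c+\|p\|\ge\|e-p\|=\|e-u\|+\|u-p\|\ge1+\big(1-c+\|p\|\big).$$
This gives $c\ge1$, a contradiction. ∎

### B. Proof of Lemma 2

We use induction on the generation. If $p\in\mathcal O$, the claim holds in every frame because $\mathcal Q(p)\subset\mathcal B^\circ_{\sqrt2}(p)$. This covers all walls that are points.

Otherwise, let the wall be $[s,m]$. It is parallel to the frame and shorter than $2$, so $\mathcal Q(p)\subset\mathcal Q(s)\cup\mathcal Q(m)$. The first square avoids $\mathcal E_{\sqrt2}(\mathcal O)$ because $s\in\mathcal O$. The second does so by the induction hypothesis, since the frame is adapted to the parent. ∎

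### C. Proof of Lemma 3

We use induction on the sum of the generations. Since $\delta$ is antisymmetric, the roles of $w$ and $w'$ can be exchanged.

**Case 1:** one of the walls, say $w'$, has positive generation and has an end $p'$ with $d(p',w)<2$.

Let $w''$ be the generation-zero wall $\{p'\}$ if $p'$ is the anchor of $w'$, and the parent of $w'$ otherwise. Then $p'\in w''$ and $\varphi_{w''}(p')=\varphi_{w'}(p')$, by definition or by (3), respectively. Hence $\delta(w,w')=\delta(w,w'')$, which vanishes by the induction hypothesis.

**Case 2:** Case 1 does not apply.

The distance between two disjoint planar segments is attained at an end of one of them. If two walls intersect, each end of either is at distance less than $2$ from the other. Thus, the two walls cannot both have positive generation, and we may assume that $w=\{s\}$ has generation zero.

Let $m$ be the point of $w'$ closest to $s$. Either $w'$ has generation zero or $m$ is interior to $w'$. In both situations, $[s,m]$ is a wall with parent $w'$, and (3) gives $\delta(w,w')=0$. This case includes the base of the induction. ∎

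### D. Proof of Lemma 4

A segment shorter than $\sqrt5$ with both ends in $\mathcal O$ avoids $\Gamma$. Therefore,
$$\varphi(u)-\varphi(o)=\Delta(o,u)\qquad\text{for }o,u\in\mathcal O,\ \|o-u\|<\sqrt5.\tag{4}$$

**Claim.** Let $u\in\mathcal O$, let $w$ be a wall, and let $\mathcal P$ be an open $4\times2$ rectangle centered at $u$ and aligned, in either orientation, with a frame adapted to $w$. Then
$$\varphi(u)-\varphi_w(p)=\Delta(p,u)\qquad\text{for all }p\in w\cap\mathcal P.\tag{5}$$

Both frame coordinates of $p-u$ are less than $2$ in absolute value, so $[p,u]\subset\mathcal Q(p)\cup\mathcal Q(u)$. By Lemma 2, this segment avoids $a$ and $b$. The difference of the two sides of (5) is thus a continuous function with values in $2\pi\mathbb Z$ on the connected set $w\cap\mathcal P$. It suffices to verify (5) at one point of this set, which we may assume non-empty.

We use induction on the generation. Every point of $\mathcal P$ is at distance less than $\sqrt5$ from $u$. If the anchor $s$ of $w$ lies in $\mathcal P$, then (4) gives (5) at $p=s$. This covers all walls that are points.

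Otherwise, the line containing $w$ meets $\mathcal P$ in an open segment of length at least $2$. The wall meets this segment but is too short to contain it, so one end of $w$ lies in $\mathcal P$. This end must be the foot $m$.

We apply the induction hypothesis to the parent $w^-$ twice. With center $s$ and a rectangle whose long side is parallel to $w$, it gives $\varphi(s)-\varphi_{w^-}(m)=\Delta(m,s)$, that is, $\varphi_{w^-}(m)=\varphi_w(m)$. With center $u$ and the rectangle $\mathcal P$, it gives $\varphi(u)-\varphi_{w^-}(m)=\Delta(m,u)$. Together, these prove (5) at $p=m$, and the claim follows.

Finally, let $w=[s,m]$ be any wall of positive generation. Its foot lies in an open $4\times2$ rectangle centered at $s$ and aligned with a frame adapted to $w^-$. The claim for $w^-$ and $u=s$ gives (3). ∎

### E. Proof of Theorem 1

**Property i).** We have $\mathcal O\subset\mathcal G\subset\mathbf R(\mathcal O,1)$. By Lemma 1 and Fact 2, it remains to show that $\mathcal G$ is crossing-free.

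Suppose that a chord $[p,p']$ of $\mathcal G$ meets a chord $[a,b]$ of $\mathcal V$. Take $\Gamma=[a,b]$, and let $\varphi$ be the principal argument of $\zeta$. It is continuous off $\Gamma$ and jumps by $\pm2\pi$ across the interior of $\Gamma$.

Since $\Gamma$ avoids $\mathcal G$, we have $\varphi_w=\varphi$ on every wall, so $\Gamma$ is admissible. Lemma 3 gives $\varphi(p')-\varphi(p)=\Delta(p,p')$. However, $[p,p']$ crosses $\Gamma$ once and transversally, so these two quantities differ by $\pm2\pi$. This is a contradiction.

**Property ii).** This follows from Lemma 2, because $\mathcal B_1^\circ(p)\subset\mathcal Q(p)$ for every $p\in\mathcal G$.

**Property iv).** Every wall of $\mathcal O$ is a wall of any larger set, and the closing is increasing. All definitions commute with isometries.

**Property iii).** Assume $a\ne b$. The complement of $\mathcal T$ contains $\mathcal O$ and satisfies the same hypotheses. By iv), replacing $\mathcal O$ with it can only shrink $\mathcal V$. After this replacement, $\mathcal V$ is compact and every open unit disk centered in $\mathcal V$ lies in $\mathcal T$. By Fact 3, it suffices to show that $a$ and $b$ lie in one component of $\mathcal V$.

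By Lemmas 3 and 4, $\delta$ vanishes identically. For $z\notin\mathcal V$, choose a wall $w$ and $p\in w$ with $\|z-p\|<1$, and set
$$\psi(z)=\varphi_w(p)+\Delta(p,z).$$
Let $(w',p')$ be another choice. Splitting the triangle $pp'z$ at the midpoint of $[p,p']$ shows that it lies in $\mathcal B_1^\circ(p)\cup\mathcal B_1^\circ(p')$, so it avoids $a$ and $b$. The two values of $\psi(z)$ then differ by $\delta(w,w')=0$. Thus, $\psi$ is a continuous branch of $\arg\zeta$ on $\mathbb R^2\setminus\mathcal V$.

Suppose that the component $\mathcal V_a$ of $a$ does not contain $b$. Both $\mathcal V_a$ and $\mathcal V\setminus\mathcal V_a$ are compact. For two disjoint compact planar sets, there is a cycle avoiding both that has winding number one about the first and zero about the second [15, Theorem 13.5]. Along this cycle, $\arg\zeta$ varies by $2\pi$, contradicting the existence of $\psi$. ∎

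### F. Proof of Theorem 2

In both examples, $t\in(0,1)$ and the segment $J=[-t,t]\times\{0\}$ is a chord of $\mathcal O$. By Fact 2 and Lemma 1, any closed $\mathcal M\supset\mathcal O$ of reach at least one is crossing-free. Hence $\mathcal E_1(\mathcal M)$ cannot contain two points
$$(0,y_1),\ (0,-y_2)\qquad\text{with }0<y_1,y_2<1,\tag{6}$$
since their chord would cross $J$.

**Part i).** Choose $t$ with $\sqrt2\,t\ge c$. Let $\mathcal O$ consist of the points $(\pm t,0)$ and the complement of $(-10,10)^2$. The points $a=(0,t)$ and $b=(0,-t)$ have the form (6). They are joined with clearance $\sqrt2\,t$ by the broken line through $(0,5)$, $(5,5)$, $(5,-5)$ and $(0,-5)$.

**Part ii).** Assume $L\ge10$, and choose $t$ with $\rho:=\sqrt5\,t/2\ge c$. Let $\mathcal O$ consist of the complement of $(-2L,2L)^2$ and the four segments
$$[-2L,-t]\times\{0\},\quad[t,L]\times\{0\},\quad\{0\}\times[2t,2L],\quad\{0\}\times[-2L,-2t].$$
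The points $a=(-L,L)$ and $b=(-L,-L)$ have clearance $L$.

Go straight from $a$ to $(-\rho,L)$ and then to $(-\rho,2t)$. Follow the lower half of the circle of radius $\rho$ about $(0,2t)$. Continue through $(\rho,L)$ and $(3L/2,L)$ to $(3L/2,0)$, and complete the path by reflection in the horizontal axis. The point $(0,2t)$ is at distance $2\rho$ from the horizontal segments and $4t>2\rho$ from the lower vertical one. The half-circle therefore has clearance at least $\rho$, as do the straight pieces.

Now consider any path from $a$ to $b$ in $\mathcal E_1(\mathcal O)$. It must leave the square $(-2L,0)\times(0,2L)$. Every boundary point of this square with clearance at least one has the form $(0,y_1)$ with $0<y_1\le2t-1<1$. By symmetry, the path contains a pair of points of the form (6). It cannot lie in $\mathcal E_1(\mathcal M)$. ∎

### G. Proof of Proposition 2

Suppose that $\Phi$ exists, and let $\mathcal A$ be a closed half-plane. Every translation that maps $\mathcal A$ into itself maps $\Phi(\mathcal A)$ into itself. Since $\Phi(\mathcal A)$ is closed, non-empty and not the whole plane, it is a translate of $\mathcal A$. Idempotence then gives $\Phi(\mathcal A)=\mathcal A$.

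Because $\Phi$ is extensive and increasing, intersections of fixed sets are fixed. In particular, segments are fixed. If $[p,q]$ is a chord of $\Phi(\mathcal O)$, then $\Phi(\mathcal O)\cap[p,q]$ is fixed, so it has reach at least one. By Fact 3, it equals $[p,q]$. Thus, $\Phi(\mathcal O)$ contains all its chords.

Let $\mathcal O$ be a circle of radius greater than $C$. If $\Phi(\mathcal O)$ contains a circle of radius $\rho\ge1/2$, it contains the concentric circle of radius $\sqrt{\rho^2-1/4}$, formed by the midpoints of the unit chords. After finitely many steps, it contains a concentric circle of radius less than $1/2$, and hence the center. This contradicts $\Phi(\mathcal O)\subset\mathcal O\oplus\mathcal B_C(0)$. ∎

### H. Proof of Corollary 1

Let $\mathcal O$ be the complement of the region in question, and take $\alpha=1/\sqrt2$ or $\alpha=2/\sqrt5$, respectively. By Theorem 1, the terminals are joined in $\mathcal V$. Let $\gamma$ be a shortest path between them in $\mathcal V$.

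Its subarcs are also shortest, so Fact 3, applied first to $\mathcal V$ and then to $\gamma$, gives $\mathbf{reach}(\gamma)\ge\alpha$. By Fact 1, the set $\gamma\oplus\mathcal B^\circ_\alpha(0)$ deformation retracts onto the arc $\gamma$. It avoids $\mathcal O$, so it is the required wire.

For optimality, consider either example of Appendix F. Every path $\gamma$ from $a$ to $b$ in $\mathcal E_1(\mathcal O)$ avoids $J$ and contains two points of the form (6). The part of $\gamma$ between these points and the segment joining them form a closed curve in $\gamma\oplus\mathcal B_1^\circ(0)$.

This curve crosses $J$ exactly once, so it has non-zero winding number about at least one end of $J$. Both ends lie outside $\gamma\oplus\mathcal B_1^\circ(0)$, which is therefore not simply connected. Thus, no wire of radius one joins $a$ to $b$ outside $\mathcal O$, although a thick path of radius $c$ does. Since $c$ may be any positive number below $\sqrt2$ or $\sqrt5/2$, respectively, and $L$ is arbitrary, rescaling finishes the proof. ∎

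### I. Proof of Theorem 3

For $\beta>r_a$ close to $r_a$, let $\mathcal U_\beta$ be the component of $\{d(\cdot,\mathcal O)>\sqrt5\beta/2\}$ containing the origin. These open sets grow as $\beta$ decreases to $r_a$, and they cover $\mathcal X$. By compactness, some $\beta>r_a$ satisfies $\mathcal X\subset\mathcal U_\beta\cap\mathcal E_{\sqrt2\beta}(\mathcal O)$.

By Theorem 1, $\mathcal X$ lies in one component $\mathcal V_0$ of $\mathcal E_\beta(\mathbf R(\mathcal O,\beta))$. This component is compact and pathwise connected, and it has reach at least $\beta$. Fix $\alpha\in(r_a,\beta)$ and set
$$\tilde{\mathcal O}=\mathcal E_\alpha(\mathcal V_0)\supset\mathcal O.$$
By Fact 2, $\mathbf{reach}(\tilde{\mathcal O})\ge\alpha$ and $\mathcal E_\alpha(\tilde{\mathcal O})=\mathcal V_0\supset\mathcal X$. Hence Assumption 2 holds and $\mathbf M(\tilde{\mathcal O},\alpha)=\tilde{\mathcal O}$.

Let $0<d(x,\mathcal V_0)\le\alpha$. By Fact 1, the distance to $\mathcal V_0$ increases at unit rate along the ray from $\Pi(x,\mathcal V_0)$ through $x$, up to the value $\beta$. It follows that $d(x,\tilde{\mathcal O})=\alpha-d(x,\mathcal V_0)$, and so
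$$\mathcal E_t(\tilde{\mathcal O})=\mathcal V_0\oplus\mathcal B_{\alpha-t}(0),\qquad0<t\le\alpha.$$
These sets are pathwise connected and contain the origin. For $t=r_a$, the interior lies between the connected open set $\mathcal V_0\oplus\mathcal B^\circ_{\alpha-r_a}(0)$ and its closure. It is therefore also pathwise connected and contains the origin. This proves Assumption 1.

Since $\alpha<\beta$, the same rays show that $\tilde{\mathcal O}$ is the closure of its interior. Its complement is bounded and its components are at least $2\alpha$ apart, so there are finitely many of them. The unbounded component is the complement of the interior of a compact workspace, and the others are compact. This proves i), and ii) follows from Proposition 1. ∎

### J. Proof of Theorem 4

At every stage, a point of $\mathcal H\setminus\mathcal O$ is interior to the earliest added segment containing it. Hence every boundary point of $\mathcal H$ other than a corner is interior to an edge or to an added segment. If such a point is an end of a locally minimizing pair $(u,v)$, that edge or segment is orthogonal to $v-u$.

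**Clearance and connectivity.** By induction, every added neck $[s,m]$ is a wall. Its parent is $\{m\}$ if $m\in\mathcal O$, and an earlier neck otherwise. Thus $\mathcal H\subset\mathcal G$ and $\mathcal V\subset\mathcal E_1(\mathcal H)$, which gives properties ii) and iii).

**Termination.** By local minimality, a neck makes an angle of at least $\pi/2$ with every earlier neck having the same anchor. Each corner therefore anchors at most four added segments.

**Reach.** Suppose that a chord $[x,y]$ of $\mathcal E_1(\mathcal H)$ meets a chord of $\mathcal H$. Let $\mathcal S$ be the set of pairs $(u,v)\in\mathcal H\times\mathcal H$ with $\|u-v\|<2$ and $[u,v]\cap[x,y]\ne\emptyset$. By transversality, $\mathcal S$ is relatively open in $\mathcal H\times\mathcal H$. For each $\ell<2$, its pairs of length at most $\ell$ form a compact set.

Hence $\mathcal S$ has a shortest pair. Every shortest pair has positive length and is a local minimizer on $\mathcal H\times\mathcal H$. No point of $\mathcal H$ lies strictly between its ends, since splitting there would give a shorter member of $\mathcal S$.

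Among the shortest pairs with a given vector $v-u$, choose one that is extreme in a direction orthogonal to $v-u$. If neither end were a corner, both would be interior to segments of $\mathcal H$ orthogonal to $v-u$, and the pair could be translated further. So one end is a corner, and $[u,v]$ is a neck. The final set $\mathcal H$ is therefore crossing-free, and property i) follows from Lemma 1 and Fact 2.

**Cost.** The foot of a neck is a corner, or the point closest to the anchor on an edge or an added segment. There are thus $O(N^2)$ candidates over the whole run. A candidate of length in $(0,2)$ is a neck exactly when its interior avoids $\mathcal H$ and no edge or added segment leaves either end at an acute angle to it. This can be tested in $O(N)$ operations. Since $\mathcal H$ only grows, a rejected candidate never becomes a neck, so each is tested once. ∎
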